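# CONSISTENCY AND ALMOST SURE DIVERGENCE OF LINEAR FUNCTIONS OF THE TOTAL LEAST SQUARES ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which linear functions of the regression parameter are estimated consistently by total least squares when the design is too poor in some direction for the whole estimator to be consistent. Convergence in probability and almost sure convergence give very different answers. Suppose that the true regressors are bounded, the errors are nondegenerate and sufficiently regular, and Shklyar's condition $m^{-1/2}\lambda_{\min}(A_0^\top A_0)\to\infty$ fails. Then the well determined functions remain consistent, but the successive estimates of *every* nonzero linear function are almost surely dense. For collinear designs, a necessary and sufficient condition for the strong consistency of the estimable functions is found.

## 1. Introduction

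We deal with the functional errors-in-variables model

$$b_i=a_i^0X_0+\tilde b_i,\qquad a_i=a_i^0+\tilde a_i,\qquad i=1,\dots,m. \tag{1}$$

The rows $a_i\in\mathbb R^{1\times n}$ and $b_i\in\mathbb R^{1\times d}$ are observed. The design $a_1^0,a_2^0,\dots$ is nonrandom and unknown, and its first $m$ rows form the matrix $A_0$. Let $\widehat X$ be the total least squares (TLS) estimator of $X_0\in\mathbb R^{n\times d}$.

The consistency theorems of Gallo [6] and of Kukush and Van Huffel [8] restrict both extreme eigenvalues of $A_0^\top A_0$. Shklyar [14, 15] removed the restriction on the largest one. Thus a strong direction of the design does not spoil consistency in the other directions. We ask the opposite question: *does one weak direction spoil the functions $vX_0$ that the design determines well?*

For ordinary least squares with exact regressors it does not. For TLS it does not either, as long as convergence in probability is concerned. Almost sure convergence, however, is destroyed. For instance, let the regressors be collinear and let $\lambda_m^+$ be the smallest positive eigenvalue of $A_0^\top A_0$. All estimable functions are estimated consistently if $\lambda_m^+/\sqrt m\to\infty$. They are all estimated strongly consistently if and only if

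$$\sum_m(\lambda_m^+)^{-1/2}<\infty,$$

which requires $\lambda^+_m$ to grow faster than $m^2$. The cause is one of the degeneracies listed in [14], namely that the TLS problem may have no solution. This has probability zero for each $m$, but the data come very close to it infinitely often.

Section 2 fixes the assumptions, and Section 3 reviews earlier work. The theorems are stated and proved in Section 4. The lemmas they use are collected in Section 5.

## 2. The model and estimator

### 2.1. Model

Stack the observations as $C=[A\ B]=C_0+\widetilde C$, where $C_0=[A_0\ \ A_0X_0]$ and the error matrix $\widetilde C=[\tilde A\ \widetilde B]$ has rows $\tilde c_i$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The following conditions are in force throughout.

**(G.1)** The vectors $\tilde c_1,\tilde c_2,\dots$ are independent and centered.

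**(G.2)** They have a common covariance matrix $\Sigma=\operatorname{diag}(0_{n_0},\Sigma_1)$, where $0\le n_0<n$ and $\Sigma_1$ is positive definite of order $q=n+d-n_0$. The first $n_0$ columns of $A_0$ form a matrix $F$ of full column rank for $m\ge m_0$.

**(G.3)** $\sup_i\mathsf E|\tilde c_i|^4<\infty$.

**(G.4)** For some $K_0$, the last $q$ coordinates of each $\tilde c_i$ have a density that is at most $K_0$ everywhere and at least $1/K_0$ on some ball of radius $1/K_0$.

Error-free regressors, such as an intercept, are therefore allowed. The errors need not be identically distributed. Gaussian errors satisfy (G.3) and (G.4). We always take $m\ge m_0\ge n+d$.

Let $\Sigma_a$ be the upper left $n\times n$ block of $\Sigma$. Put $S=A_0^\top A_0$ and $M=S+\sqrt m\,\Sigma_a$. The matrix $M$ is positive definite by (G.2). For $v\in\mathbb R^{1\times n}$ define

$$s_m(v)=\big(vM^{-1}(S+m\Sigma_a)M^{-1}v^\top\big)^{1/2},\qquad \lambda_m=\min_{u^\top\Sigma_au=1}u^\top Su. \tag{2}$$

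If $\Sigma=I$, then $\lambda_m=\lambda_{\min}(S)$, and a unit eigenvector of $S$ with eigenvalue $\lambda$ has $s_m=\sqrt{\lambda+m}/(\lambda+\sqrt m)$.

**Example 1.** In the simple regression $x_i=\xi_i+\delta_i$, $y_i=\beta_0+\beta_1\xi_i+\epsilon_i$, let every $\xi_i$ equal the same number $\xi$. The slope is not identifiable, but $\beta_0+\beta_1\xi$ is. Here $n_0=1$ and $v=(1,\xi)$.

### 2.2. Total least squares estimator

As in [14], one solves

$$|\Delta\operatorname{pinv}(\Sigma^{1/2})|\to\min,\qquad \Delta(I-\Sigma\operatorname{pinv}(\Sigma))=0,\qquad\operatorname{rank}(C-\Delta)\le n, \tag{3}$$

and finds $\widehat X$ from $(C-\Delta)\binom{\widehat X}{-I}=0$. The columns of $\binom{\widehat X}{-I}$ span the invariant subspace of the pencil $\langle C^\top C,\Sigma\rangle$ that belongs to its $d$ smallest eigenvalues [15].

There is a nonsingular upper triangular matrix $\Theta$ with $\Theta^\top\Sigma\Theta=\operatorname{diag}(0,I_q)$. Let $\Theta_a$ and $\Theta_b$ be its diagonal blocks of orders $n$ and $d$. Replacing $C$ by $C\Theta$ and $v$ by $v\Theta_a$ preserves the quantities (2) and multiplies $v(\widehat X-X_0)$ by $\Theta_b$. It changes the eigenvalues of $S$ by bounded factors. **In all proofs we therefore assume that $\Sigma_1=I_q$.** Then $\Sigma_a$ is an orthogonal projector and $\tilde A=\tilde A\Sigma_a$.

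Write $C=[F\ Y]$ and $\widetilde C=[0\ \tilde Y]$, and let $P_F$ be the orthogonal projector onto the column space of $F$. For $z\in\mathbb R^q$ put

$$G=G_m=\frac{Y^\top(I-P_F)Y-mI}{\sqrt m},\qquad \bar z=\begin{pmatrix}-(F^\top F)^{-1}F^\top Yz\\ z\end{pmatrix}. \tag{4}$$

Thus $\bar z$ is the unique extension of $z$ with $F^\top C\bar z=0$, and

$$(C^\top C-m\Sigma)\bar z=\sqrt m\binom0{Gz}. \tag{5}$$

Let $\mathbb S$ be the Euclidean space of symmetric $q\times q$ matrices, and let $J=[0\ I_d]\in\mathbb R^{d\times q}$. For $G\in\mathbb S$, denote by $V(G)$ the invariant subspace of the $d$ smallest eigenvalues. Let $Z\subset\mathbb S$ be the set where the $d$th and $(d+1)$th eigenvalues coincide or $V(G)\cap\operatorname{Ker}J\ne\{0\}$. For $G\notin Z$, let $E(G)$ be the $q\times d$ matrix with column space $V(G)$ and $JE(G)=-I$.

**Proposition 2.1.** *The set $Z$ lies in the zero set of a nonzero polynomial. Almost surely $G_m\notin Z$, and $\binom{\widehat X}{-I}$ is obtained by applying $z\mapsto\bar z$ to the columns of $E(G_m)$.*

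*Proof.* A standard Gaussian element of $\mathbb S$ has simple spectrum and a uniformly distributed subspace $V(G)$. Hence $Z$ is a null set. It is also semialgebraic, so some nonzero polynomial vanishes on it.

Since $m-n_0\ge q$, the range of the polynomial map $Y\mapsto G_m$ has interior points. The composition of the two polynomials is thus nonzero. As $Y$ has a density, $G_m\notin Z$ almost surely. By (5), the eigenvectors of the pencil with finite eigenvalues are the extensions of the eigenvectors of $G_m$, in the same order. □

## 3. Some known results concerning the consistency

For errors with four moments, the results of [14, 15] read as follows.

**Theorem 3.1** (Shklyar [14]). *Assume (G.1)–(G.3). If $\lambda_{\min}(S)/\sqrt m\to\infty$, then $\widehat X\to X_0$ in probability. If $\sum_m\lambda_{\min}^{-2}(S)<\infty$, then $\widehat X\to X_0$ almost surely.*

With exact regressors, each linear function can be treated separately.

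**Theorem 3.2** (Lai, Robbins, and Wei [9]). *Let $\tilde A=0$, and let the $\tilde b_i$ be independent and centered with bounded variances. If $v$ lies in the span of the rows $a_i^0$ and $v\operatorname{pinv}(S)v^\top\to0$, then the ordinary least squares estimator of $vX_0$ is strongly consistent.*

For collinear designs of known rank one can modify the TLS estimator.

**Theorem 3.3** (Park and O'Leary [11]; see [1, Theorem 2]). *Let the errors be i.i.d. and centered with $\Sigma=\sigma^2I$. Let $\operatorname{rank}A_0=r$, and let $m^{-1}C_0^\top C_0$ tend to a matrix of rank $r$. Then the minimal norm solution of the TLS problem truncated to rank $r$ tends almost surely to the minimal norm solution of $A_0X=A_0X_0$.*

Aishima [1] extended this to the whole solution set. Gallo [6] found linear functions that ordinary least squares estimates consistently in model (1).

The closest work in spirit is that of Phillips [13] and Choi and Phillips [3] on partially identified structural equations. There, estimators of the identified functions converge in probability and the others have nondegenerate limit laws. Corollary 4.4(a) below is a counterpart for TLS with an arbitrary design. We know of no earlier result on the almost sure behavior of the untruncated TLS estimator of such functions.

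## 4. Main results

**Theorem 4.1.** *There is a constant $K$, not depending on the design, such that for all $m\ge m_0$, all $v$, and all $x>0$,*

$$\mathsf P\big(|v(\widehat X-X_0)|>x\big)\le \frac{Ks_m(v)}x+Ke^{-m/K}.$$

If the design has a weak direction, then this Cauchy-type bound has the right order.

**Theorem 4.2.** *Let $L\ge1$, and let $\mathcal B\subset\mathbb R^{1\times d}$ be open and nonempty. There is a constant $K$, not depending on the design, such that*

$$\mathsf P\big(v(\widehat X-X_0)\in\mathcal B\big)\ge s_m(v)/K$$

*whenever $m\ge\max(m_0,K)$, $\lambda_m\le L\sqrt m$, and $s_m(v)\le L$.*

**Theorem 4.3.** *Let $v_m$ be nonrandom row vectors and put $s_m=s_m(v_m)$.*

(a) *If $\sum_ms_m<\infty$, then $v_m(\widehat X-X_0)\to0$ almost surely.*

(b) *Suppose that for some $L$,*

$$\sum_{m:\ \lambda_m\le L\sqrt m}\min(s_m,1/m)=\infty. \tag{6}$$

*Then the sequence $v_m(\widehat X-X_0)$ is almost surely unbounded. If also $\sup_ms_m<\infty$, it is almost surely dense in $\mathbb R^{1\times d}$.*

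**Corollary 4.4.** *Let $\Sigma$ be nonsingular and let $v\neq0$.*

(a) *$v\widehat X\to vX_0$ in probability if and only if $s_m(v)\to0$.*

(b) *If $\liminf\lambda_{\min}(S)/\sqrt m<\infty$ and $\lambda_{\max}(S)=O(m^2)$, then the sequence $v\widehat X$ is almost surely dense in $\mathbb R^{1\times d}$.*

For bounded regressors, then, the first condition of Theorem 3.1 is necessary for the almost sure convergence of even one entry of $\widehat X$.

**Corollary 4.5.** *Let the rows $a_i^0$ span a nonzero proper subspace $\mathcal R$ of $\mathbb R^{1\times n}$, and let $\lambda_m^+$ be the smallest positive eigenvalue of $S$.*

(a) *If $\lambda_m^+/\sqrt m\to\infty$, then $v\widehat X\to vX_0$ in probability for all $v\in\mathcal R$.*

(b) *$v\widehat X\to vX_0$ almost surely for all $v\in\mathcal R$ if and only if $\sum_m(\lambda_m^+)^{-1/2}<\infty$.*

(c) *Let $\liminf\lambda_m^+/m>0$, let $v\in\mathcal R$, and put $\tau_m=(v\operatorname{pinv}(S)v^\top)^{1/2}$. Then $v(\widehat X-X_0)=O_{\mathsf P}(\tau_m)$. Almost surely, the sequence $v\widehat X$ tends to $vX_0$ if $\sum\tau_m<\infty$, and is dense otherwise.*

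In Example 1, $\tau_m=m^{-1/2}$. The estimator $\hat\beta_0+\hat\beta_1\xi$ is therefore $\sqrt m$-consistent and almost surely dense. Theorem 4.3 with $v_m=v/(\sqrt m\log^\gamma m)$, together with (11) below, gives more. Almost surely,

$$\limsup_{m\to\infty}\frac{|\hat\beta_0+\hat\beta_1\xi-\beta_0-\beta_1\xi|}{\sqrt m\,\log^\gamma m}=\begin{cases}\infty,&\gamma\le1,\\0,&\gamma>1.\end{cases}$$

*Proof of Theorems 4.1–4.3.* The first four steps serve all three theorems. The letter $K$ denotes constants that may change from line to line and never depend on $m$, $v$, or the design.

*1. Notation.* We may assume that $v\ne0$. Put $s=s_m(v)$, $h=M^{-1}v^\top$, and $\pi=[I_n\ X_0]$. Then $s^2=|A_0h|^2+m|\Sigma_ah|^2$ and $C_0=A_0\pi$. Define $\ell\in\mathbb R^{1\times q}$ by $\ell z=v\pi\bar z$. This row depends on the data only through $F^\top Y$. By Proposition 2.1,

$$v(\widehat X-X_0)=\ell E(G). \tag{7}$$

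Let $P$ be the orthogonal projector onto the column space of $A_0$, and put

$$\zeta=\|P\tilde Y\|,\qquad W=\tilde Y^\top\tilde Y-mI,\qquad\rho=1+\zeta+\frac{\|W\|+\zeta^2}{\sqrt m}.$$

Since $\operatorname{rank}P\le n$, conditions (G.1)–(G.3) give $\mathsf E\zeta^4\le K$ and $\mathsf E\|W\|^2\le Km$. Hence $\mathsf E\rho^2\le K$.

Let $E_0$ consist of the last $q$ rows of $\binom{X_0}{-I}$. For $R\ge1$, consider two properties of a pair $(G,\ell)$.

* $(\mathrm A_R)$: $G\ge-RI$; $z^\top Gz\le R|z|^2$ on the column space of $E_0$; and $|\ell z|\le2s(R|z|+|Gz|)$ for all $z$.
* $(\mathrm B_R)$: there is a unit vector $w$ with $Jw=0$, $|Gw|\le R$, and $|\ell w|\ge s/R$.

If $(G,\ell)$ has either property, then so does $(G+H,\ell)$, with $R+|H|$ in place of $R$.

*2. Property $(\mathrm A_{K\rho})$ always holds.* Since $(I-P)C\bar z=(I-P)\tilde Yz$,

$$\sqrt m\,z^\top Gz=|PC\bar z|^2+z^\top Wz-|P\tilde Yz|^2. \tag{8}$$

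Thus $G\ge-\rho I$. On the column space of $E_0$ we have $(I-P_F)Yz=(I-P_F)\tilde Yz$, so $z^\top Gz\le\rho|z|^2$ there.

Next, $C_0\bar z=PC\bar z-P\tilde Yz$, and (8) yields

$$\frac{|\widetilde C^\top C_0\bar z|}{\sqrt m}\le\frac{\zeta|C_0\bar z|}{\sqrt m}\le\big(\rho|z||Gz|+\rho^2|z|^2\big)^{1/2}+\rho|z|\le2\rho|z|+\tfrac12|Gz|. \tag{9}$$

Using $v=h^\top M$, we obtain

$$\ell z=(h^\top,0)\Big[(C^\top C-m\Sigma)-(\widetilde C^\top\widetilde C-m\Sigma)-\widetilde C^\top C_0\Big]\bar z-(A_0h)^\top\tilde Yz+\sqrt m\,h^\top\Sigma_a\pi\bar z.$$

The bracket applied to $\bar z$ has its first $n_0$ coordinates equal to zero, and $\sqrt m|\Sigma_ah|\le s$. By (5) and (9), the first term is at most $s(\frac32|Gz|+3\rho|z|)$ in absolute value. The other two are at most $s\zeta|z|$ and $s(1+\|X_0\|)|z|$. This proves $(\mathrm A_{K\rho})$.

*3. Property $(\mathrm B_R)$ for a weak design.* We show that for all $L$ and $\varepsilon>0$ there is $R$ such that $(\mathrm B_R)$ has probability at least $1-\varepsilon$ whenever $m\ge R$ and $\lambda_m\le L\sqrt m$.

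Put $T=\sqrt m\,\Sigma_aM^{-1}\Sigma_a$ and $\kappa=1/(2+2L)$. From the definition of $M$,

$$\|T\|=\frac{\sqrt m}{\lambda_m+\sqrt m}\in[2\kappa,1],\qquad\|\Sigma_aM^{-1/2}\|\le m^{-1/4},\qquad\|A_0M^{-1/2}\|\le1.$$

Choose unit vectors $e,e'$ in the range of $\Sigma_a$ with $|Te|=\|T\|$, $h^\top e\ge0$, and $h^\top e'=|\Sigma_ah|$. For $x=e+\kappa e'$ we have

$$\kappa\le|Tx|\le|x|\le\tfrac32,\qquad\mu:=\sqrt m\,h^\top x\ge\kappa\sqrt m\,|\Sigma_ah|.$$

The matrix $N=\Sigma_aM^{-1}A_0^\top\tilde A$ has norm at most $m^{-1/4}\zeta$. On the event $\{\zeta\le\kappa m^{1/4}/6\}$, whose probability tends to one, define

$$y=(I+N)^{-1}Tx,\qquad u=M^{-1}(\sqrt m\,x-A_0^\top\tilde Ay).$$

Then $|y-Tx|\le3m^{-1/4}\zeta$ and $\kappa/2\le|y|\le3$. Moreover,

$$\Sigma_au=y,\qquad A_0^\top Au=\sqrt m\,(x-y),\qquad|A_0u|\le\tfrac32m^{1/4}+3\zeta\le2m^{1/4}.$$

The second equality shows that $F^\top Au=0$. Hence $\binom u0=\bar w$ for a vector $w$ with $Jw=0$ and $|w|=|y|$. By (5),

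$$\sqrt m\binom0{Gw}=\pi^\top A_0^\top Au+\widetilde C^\top A_0u+\binom0{Ww},$$

so $|Gw|\le K\rho$. Also $\ell w=vu=\mu-(A_0h)^\top\tilde Ay$, whence

$$|\ell w|\ge|\mu-\chi|-3sm^{-1/4}\zeta^2,\qquad\text{where }\chi=(A_0h)^\top\tilde A\,Tx.$$

The vectors $A_0h$ and $Tx$ are nonrandom. Thus $\chi$ is centered with standard deviation $\sigma=|A_0h||Tx|$, and $\mu+\sigma\ge\kappa s$. It remains to check that

$$\mathsf P\big(|\mu-\chi|\le t(\mu+\sigma)\big)\to0\quad\text{uniformly as }t\to0.$$

Let $t\le1/4$. If $\sigma\le\sqrt t\,\mu$, Chebyshev's inequality bounds this probability by $4t$. Otherwise it is at most $\mathsf P(|\mu-\chi|\le2\sqrt t\,\sigma)$, and Lemma 5.6 applies. Normalizing $w$ completes this step.

*4. A random walk inside the data.* Let $\nu=n+d$ and fix $j\in\{0,\dots,\nu-1\}$. Divide the rows after the $j$th into consecutive groups of $\nu$ rows. By (G.4), Lemma 5.4 applies to each group. Our assertions concern only the law of the observations, so we may realize the groups independently as in that lemma.

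Group $g$ then carries a Bernoulli($p$) variable $\eta_g$ and a uniform matrix $U_g$. Let $\mathcal F$ be the $\sigma$-field generated by the first $j$ rows and all the auxiliary variables except the $U_g$. For $m=j+\nu g$, put $k_m=\eta_1+\dots+\eta_g$. By (4),

$$G_m=G_m'+H_m,\qquad H_m=m^{-1/2}\sum_{i\le g}\eta_iU_i=m^{-1/2}\,\Gamma_{k_m}. \tag{10}$$

Here $G_m'$, $\ell$, and $k_m$ are $\mathcal F$-measurable. Given $\mathcal F$, the sequence $(\Gamma_k)$ is the random walk of Lemma 5.5. We have $\mathsf E|H_m|^2\le K$, and Hoeffding's inequality gives $\mathsf P(k_m<m/K)\le Ke^{-m/K}$ for a suitable $K$.

Let $R_m$ be the least $R\ge1$ for which $(G_m',\ell)$ has property $(\mathrm A_R)$. It is $\mathcal F$-measurable. By Step 2, $R_m\le K\rho+|H_m|$, so $\mathsf ER_m^2\le K$.

Let $\Omega_m(R)\in\mathcal F$ be the event that $(G'_m,\ell)$ has both $(\mathrm A_R)$ and $(\mathrm B_R)$. By Steps 2 and 3, for all $L$ and $\varepsilon>0$ there is $R\ge L$ such that

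$$\mathsf P(\Omega_m(R))\ge1-\varepsilon\qquad\text{if }m\ge R\text{ and }\lambda_m\le L\sqrt m.$$

*Rest of the proof of Theorem 4.1.* Take $j\equiv m\pmod\nu$. By (7) and Lemma 5.2, the inequality $|v(\widehat X-X_0)|>x$ implies

$$\min\{1,\operatorname{dist}(G_m'+H_m,Z)\}\le KsR_m^2(1+|H_m|)^2/x.$$

On the event $\{k_m\ge m/K\}$, the conditional density of $H_m$ given $\mathcal F$ is at most $Ke^{-|H|^2/K}$, by Lemma 5.5(a). Partition $\mathbb S$ into unit cubes, apply Theorem 5.7 in each cube, and sum. The conditional probability of the displayed inequality is then at most $KsR_m^2/x$. Taking expectations proves the theorem. □

*Rest of the proof of Theorem 4.2.* Take $j\equiv m\pmod \nu$ and $\varepsilon=1/4$ in Step 4. For large $m$, the event $\Omega_m(R)\cap\{k_m\ge m/K\}$ has probability at least $1/2$. On this event, Lemma 5.3 shows that

$$\mathcal T_m=\{H:\ G_m'+H\notin Z,\ \ell E(G_m'+H)\in\mathcal B\}$$

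is $(K,s)$-thick in the sense of Section 5.1. So is $\sqrt{m/k_m}\,\mathcal T_m$, with a larger $K$. Lemma 5.5(b) gives $\mathsf P(H_m\in\mathcal T_m\mid\mathcal F)\ge s/K$ on this event. Now use (7) and (10). □

*Rest of the proof of Theorem 4.3.* Part (a) follows from Theorem 4.1 and the Borel–Cantelli lemma.

In part (b), replacing $v_m$ by $v_m/\max(1,s_m)$ preserves (6). It therefore suffices to prove density when $\sup s_m\le L$. Choose $j$ so that the series (6) diverges along $m\equiv j\pmod\nu$. Fix an open ball $\mathcal B$ and $\varepsilon>0$, and take $R$ from Step 4.

Let $\mathcal M$ be the set of $m\ge R$ in this residue class with $\lambda_m\le L\sqrt m$ and $v_m\neq0$. For $m\in\mathcal M$, put $t_m=\min(s_m,1/m)$, and let $\eta(m)$ be the Bernoulli variable of the group ending with row $m$. Sums below are over $\mathcal M$, and $\sigma_r=\sum_{m\le r}t_m\to\infty$.

Since $\sum t_m^2<\infty$, we have $\sigma_r^{-1}\sum_{m\le r}t_m\eta(m)\to p$ in probability. By Markov's inequality,

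$$\mathsf P\Big(\sum_{m\le r}t_m\mathbf 1_{\Omega_m(R)^c}\ge p\sigma_r/2\Big)\le2\varepsilon/p.$$

Hence, with probability at least $1-2\varepsilon/p$, the series $\sum t_m$ diverges over the $\mathcal F$-measurable set

$$\mathcal M'=\{m\in\mathcal M:\ \eta(m)=1\text{ and }\Omega_m(R)\text{ occurs}\}.$$

Also $k_m/m\to p/\nu$ almost surely.

Condition on $\mathcal F$ at an outcome where both statements hold. The numbers $k_m$, $m\in\mathcal M'$, are distinct, and $t_m\le1/k_m$. By Lemma 5.3, the sets $\sqrt{m/k_m}\,\mathcal T_m$ are $(K,t_m)$-thick, with one constant $K$, for all large $m\in\mathcal M'$. By Lemma 5.5(c), $H_m\in\mathcal T_m$ infinitely often with conditional probability one.

Thus $v_m(\widehat X-X_0)\in\mathcal B$ infinitely often with probability at least $1-2\varepsilon/p$. Let $\varepsilon\to0$, and let $\mathcal B$ run through a countable base. □

*Proof of Corollary 4.4.* Now $\Sigma=I$, and

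$$\frac{|v|}{\|M\|^{1/2}}\le s_m(v)\le|v|\,\frac{\sqrt{\lambda_m+m}}{\lambda_m+\sqrt m}\le|v|.$$

(a) Sufficiency follows from Theorem 4.1. If $s_m(v)$ stays away from zero along a subsequence, then $\lambda_m=O(\sqrt m)$ along it. Theorem 4.2 with $\mathcal B=\{|y|>1\}$ then excludes consistency.

(b) Here $s_m(v)\ge c/m$ for some $c>0$. The sequence $\lambda_m$ is nondecreasing, so $\lambda_m\le L\sqrt m$ implies $\lambda_k\le2L\sqrt k$ for $m/2\le k\le m$. There are infinitely many disjoint intervals of this kind, and each contributes at least a fixed positive amount to (6). □

*Proof of Corollary 4.5.* For large $m$, the row space of $S$ equals $\mathcal R$. From then on $\lambda_m^+$ is nondecreasing and $\tau_m$ is nonincreasing. A nonzero null vector $u$ of $S$ has $\Sigma_au\ne0$ by (G.2), so $\lambda_m=0$. We claim that for $v\in\mathcal R$,

$$\frac{\tau_m^2}{1+\sqrt m/\lambda_m^+}\le s_m^2(v)\le\tau_m^2\Big(1+\frac m{\lambda_m^+}\Big). \tag{11}$$

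The lower bound follows from $s_m^2(v)\ge vM^{-1}v^\top\ge v(S+\sqrt mI)^{-1}v^\top$. For the upper bound put $g=\operatorname{pinv}(S)v^\top$. Then $\Sigma_ah=(I-T)\Sigma_ag$ with $0\le T\le I$, so $|\Sigma_ah|^2\le|g|^2\le\tau_m^2/\lambda_m^+$. Also $|A_0h|^2\le vh=g^\top Sh\le\tau_m|A_0h|$. This proves (11).

Part (a) follows from (11), the bound $\tau_m^2\le|v|^2/\lambda_m^+$, and Theorem 4.1.

For a positive nonincreasing sequence $t_m$, Cauchy condensation shows that $\sum t_m=\infty$ implies $\sum\min(t_m,1/m)=\infty$. Part (c) thus follows from (11) and Theorems 4.1 and 4.3.

If the series in (b) converges, then $\lambda_m^+/m^2\to\infty$ by monotonicity, and (c) gives strong consistency. Suppose it diverges, and let $v^1,\dots,v^r$ be an orthonormal basis of $\mathcal R$. By (11),

$$\sum_is_m(v^i)\ge(\lambda_m^++\sqrt m)^{-1/2}\ge\tfrac12\min\{(\lambda_m^+)^{-1/2},1/m\}.$$

Hence (6) holds for some $v^i$, and $v^i\widehat X$ is almost surely unbounded. □

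## 5. Auxiliary results

### 5.1. Perturbation of invariant subspaces

In this subsection $G\in\mathbb S$, $\ell\in\mathbb R^{1\times q}$, and $s>0$ are nonrandom. Constants may depend on $q$ and $E_0$.

**Lemma 5.1.** *Assume $(\mathrm A_R)$. Let $\Pi$ be the spectral projector of $G$ for the eigenvalues not exceeding $8\|E_0\|^2R$. There is a $q\times d$ matrix $E_1=\Pi E_1$ with*

$$JE_1=-I,\qquad\|E_1\|\le2\|E_0\|,\qquad\|GE_1\|\le KR.$$

*Proof.* For $z$ in the column space of $E_0$,

$$8\|E_0\|^2R\,|(I-\Pi)z|^2\le z^\top(G+RI)z\le2R|z|^2.$$

Hence $\|(I-\Pi)E_0\|\le1/2$. The matrix $-J\Pi E_0=I+J(I-\Pi)E_0$ therefore has an inverse of norm at most 2. Take $E_1=\Pi E_0(-J\Pi E_0)^{-1}$ and note that $\|G\Pi\|\le KR$. □

The next lemma, and its use with a bound for the volume of tubes, follow Demmel's approach to condition numbers [5]. The point here is that $\|G\|$ does not enter the bound.

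**Lemma 5.2.** *If $(\mathrm A_R)$ holds and $G\notin Z$, then*

$$|\ell E(G)|\le\frac{KsR^2}{\min\{1,\operatorname{dist}(G,Z)\}}.$$

*Proof.* Write $E=E(G)$. By the minimax principle, the $d$ smallest eigenvalues of $G$ lie in $[-R,R]$. Thus $V(G)$ lies in the range of $\Pi$, and $|\ell E|\le4sR\|E\|$. We may therefore assume that $\|E\|\ge4\|E_0\|$.

Take a unit vector $z\in V(G)$ with $|Jz|=1/\|E\|$. The vector $z'=z+E_1Jz$ lies in the range of $\Pi$ and satisfies $Jz'=0$ and $|z'-z|\le2\|E_0\|/\|E\|\le1/2$. Let $Q$ be the plane rotation taking $z$ to $z'/|z'|$. Then $\|Q-I\|\le K/\|E\|$ and $QGQ^\top\in Z$. Since $Q$ is the identity on $\operatorname{Ker}\Pi$,

$$\operatorname{dist}(G,Z)\le|QG\Pi Q^\top-G\Pi|\le KR/\|E\|.\qquad\square$$

Call a Borel set $\mathcal T\subset\mathbb S$ *$(K,t)$-thick* if there are a unit element $H_1\in\mathbb S$ and a Borel subset of the hyperplane $H_1^\perp$, of measure at least $1/K$, with the following property. For each $H'$ in that subset, the line $H'+\mathbb RH_1$ meets $\mathcal T\cap\{|H|\le K\}$ in a set of length at least $t/K$.

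Thickness persists when $t$ decreases. With a larger $K$, it also persists under bounded translations and under dilations by bounded factors that are at least one.

**Lemma 5.3.** *Assume $(\mathrm A_R)$, $(\mathrm B_R)$, and $s\le R$. For every nonempty open $\mathcal B\subset\mathbb R^{1\times d}$, the set*

$$\{H:\ G+H\notin Z,\ \ell E(G+H)\in\mathcal B\}$$

*is $(K,s)$-thick, where $K$ depends only on $R$, $\mathcal B$, $q$, and $E_0$.*

*Proof. Step 1: a subspace on which the target is attained.* Take $E_1$ from Lemma 5.1 and $w$ from $(\mathrm B_R)$, and put $\gamma=\ell w$. Then $s/R\le|\gamma|\le4Rs$ and $|\ell E_1|\le Ks$.

Let $\mathcal B$ contain a ball of radius $2r$. Move its center a distance $r$ away from $\ell E_1$. This gives a point

$$y=\ell E_1+\beta e^\top,\qquad|e|=1,\quad r\le\beta\le K,$$

whose open $r$-neighborhood lies in $\mathcal B$. Put

$$\theta_0=\gamma/\beta,\qquad D=I_d+(\theta_0-1)ee^\top,\qquad\Phi_0=we^\top+E_1D.$$

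Then $s/K\le|\theta_0|\le K$, $-J\Phi_0=D$, $\det D=\theta_0$, and $e^\top\operatorname{adj}D=e^\top$.

If $z=\Phi_0x$, then $|Dx|\le|z|$ and $|e^\top x|=|z-E_1Dx|\le K|z|$. The vectors $x$ and $Dx$ have the same component orthogonal to $e$, so $|x|\le K|\Phi_0x|$. Also $\|\Phi_0\|+\|G\Phi_0\|\le K$.

Let $Q$ be the orthogonal projector onto the orthogonal complement of the column space of $\Phi_0$. The last two bounds give $\|G(I-Q)\|\le K$. Hence

$$G_0=Q\big(G+(R+1)I\big)Q$$

satisfies $|G_0-G|\le K$. Its kernel is the column space of $\Phi_0$, and its other eigenvalues are at least 1. It suffices to prove thickness with $G_0$ in place of $G$.

*Step 2: perturbation.* For $|H|\le1/4$, let $\Pi(H)$ be the orthogonal projector onto $V(G_0+H)$. It is given by the contour integral of the resolvent over the circle of radius $1/2$ about zero, where the resolvent has norm at most 4. Its first two derivatives are therefore bounded by absolute constants. Put

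$$\Phi(H)=\Pi(H)\Phi_0,\qquad\theta(H)=\det(-J\Phi(H)).$$

The derivative of $\Phi$ at zero is $H\mapsto-\operatorname{pinv}(G_0)H\Phi_0$. Since $\|G_0\Pi(H)\|\le2|H|$ and $G_0\Phi_0=0$,

$$\|\Phi(H)-\Phi_0\|+\|G(\Phi(H)-\Phi_0)\|\le K|H|.$$

The row $\ell'=\ell+\ell E_1J$ satisfies $\ell'\Phi_0=\gamma e^\top$ and $|\ell'z|\le K|\gamma|(|z|+|Gz|)$. Thus $\ell'\Phi(H)=\gamma(e^\top+O(|H|))$. If $\theta(H)\ne0$, then $G_0+H\notin Z$ and

$$\ell E(G_0+H)-\ell E_1=\frac{\ell'\Phi(H)\operatorname{adj}(-J\Phi(H))}{\theta(H)}=\frac{\theta_0}{\theta(H)}\,\beta\big(e^\top+O(|H|)\big).$$

Consequently there is $\epsilon\in[1/K,1/4]$ such that $\ell E(G_0+H)\in\mathcal B$ whenever

$$|H|\le\epsilon\quad\text{and}\quad|\theta(H)-\theta_0|\le\epsilon|\theta_0|. \tag{12}$$

*Step 3: the set (12) is thick.* Put $f=E_1e$, $g=\Phi_0(\Phi_0^\top\Phi_0)^{-1}e$, and

$$H_*=-G_0fg^\top-gf^\top G_0.$$

Then $|H_*|\le K$, and the derivative of $\Phi$ at zero along $H_*$ is $Qfe^\top$. Write $Qf=f-\Phi_0\alpha$, where $|\alpha|\le K$. The derivative of $\theta$ at zero along $H_*$ equals

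$$-e^\top JQf=1-\theta_0\,e^\top\alpha.$$

If $|\theta_0||\alpha|>1/2$, then $|\theta_0|\ge1/K$. Since $\theta$ is Lipschitz, (12) holds on a ball of radius $1/K$. Such a ball is thick because $s\le R$.

Otherwise $|\nabla\theta(0)|\ge1/K$. Let $H_1$ be the unit element along this gradient. The second derivatives of $\theta$ are bounded, so there are $t_0,t_1\in[1/K,\epsilon/4]$ such that

$$\theta(H'-t_0H_1)<\theta_0<\theta(H'+t_0H_1)\qquad\text{for }H'\perp H_1,\ |H'|\le t_1.$$

Each of these segments contains a point where $\theta=\theta_0$. On the corresponding line, (12) holds within distance $\min(\epsilon/4,\epsilon|\theta_0|/K)$ of that point. This distance is at least $s/K$, with a larger $K$. □

### 5.2. Splitting of a Gram matrix

Let $\mathcal U_\delta$ be the uniform law on the set of matrices in $\mathbb S$ with entries in $[-\delta,\delta]$. The next lemma is a version of the Doeblin–Nummelin splitting [10]. Its constants do not depend on the mean of $Y$.

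**Lemma 5.4.** *Let $\nu=n_0+q$. Let $F$ be a nonrandom $\nu\times n_0$ matrix. Let $Y$ be a random $\nu\times q$ matrix whose density is at least $c$ on some ball of radius $c$. There are $p\in(0,1)$ and $\delta>0$, depending only on $c$, $n_0$, and $q$, with the following property.*

*The matrix $Y$ can be realized as a function of three independent random elements $\eta\sim\mathrm{Bernoulli}(p)$, $U\sim\mathcal U_\delta$, and $\omega$, in such a way that $F^\top Y$ and $Y^\top Y-\eta U$ are functions of $(\eta,\omega)$ alone.*

*Proof.* Multiplying $F$ and $Y$ on the left by an orthogonal matrix, we may assume that the last $q$ rows of $F$ vanish. Write $Y=\binom{Y_1}{Y_2}$ with $Y_2$ square.

Take $\epsilon>0$ small, depending only on $c$ and $q$. Increase by $3\epsilon$ all singular values of the lower block of the center of the given ball. Around the new point we find, inside that ball, a product $\mathcal O_1\times\mathcal O_2$ of balls of radius $2\epsilon$ with $\|y^{-1}\|\le1/\epsilon$ on $\mathcal O_2$. Let $\mathcal O_2'$ be the ball concentric with $\mathcal O_2$ of radius $\epsilon$. For $y\in\mathcal O_2'$ define

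$$\phi_U(y)=(I+y^{-\top}Uy^{-1})^{1/2}y=y+\psi(y^{-\top}Uy^{-1})\,y^{-\top}U,$$

where $\psi(x)=(\sqrt{1+x}-1)/x$. Then $\phi_U(y)^\top\phi_U(y)=y^\top y+U$.

The difference $\phi_U(y)-y$ depends on $y$ only through $y^{-1}$. Its size and its Lipschitz constant are therefore at most $K\delta$, wherever the ball is located. For small $\delta$, the map $\phi_U$ sends $\mathcal O_2'$ injectively into $\mathcal O_2$, with Jacobian at least $2^{-q^2}$.

Let $(Y_1',Y_2')$ be uniform on $\mathcal O_1\times\mathcal O_2'$ and independent of $U$. Then $Y^*=\binom{Y_1'}{\phi_U(Y_2')}$ takes values in $\mathcal O_1\times\mathcal O_2$ and has density at most $K$. Hence

$$\operatorname{Law}(Y)=p\operatorname{Law}(Y^*)+(1-p)\operatorname{Law}(Y^{**})$$

for $p=\min(1/2,c/K)$ and some independent $Y^{**}$. Put $Y=Y^*$ if $\eta=1$ and $Y=Y^{**}$ otherwise, and take $\omega=(Y_1',Y_2',Y^{**})$. □

### 5.3. Visits of a random walk to thick sets

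Part (c) below adapts to moving targets the theorem of Chung and Erdős [4] on the small values of a random walk.

**Lemma 5.5.** *Let $\Gamma_k$ be the partial sums of independent matrices with law $\mathcal U_\delta$, and fix $K_1\ge1$.*

(a) *The density of $\Gamma_k/\sqrt k$ is at most $Ke^{-|H|^2/K}$ for all $k\ge1$.*

(b) *If $\mathcal T$ is $(K_1,t)$-thick and $k\ge K$, then $\mathsf P(\Gamma_k/\sqrt k\in\mathcal T)\ge t/K$.*

(c) *Let $k$ run through a set of positive integers. Suppose that $\mathcal T_k$ is $(K_1,t_k)$-thick, $t_k\le1/k$, and $\sum t_k=\infty$. Then almost surely $\Gamma_k/\sqrt k\in\mathcal T_k$ infinitely often.*

*Proof.* The entries of $\Gamma_k/\sqrt k$ on and above the diagonal are independent and have symmetric unimodal densities. By the local limit theorem [12, Chapter VII], these densities are uniformly bounded and converge uniformly to a normal density. This gives (b). Unimodality and Hoeffding's inequality give (a).

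For (c), keep only the part of $\mathcal T_k\cap\{|H|\le K_1\}$ that lies on the lines from the definition of thickness. On each line keep the initial portion of length exactly $t_k/K_1$. Let $\mathcal E_k$ be the event that $\Gamma_k/\sqrt k$ falls in the resulting set. By (b), $\mathsf P(\mathcal E_k)\ge t_k/K$ after finitely many $k$ are discarded.

Let $l>k$. Given $\Gamma_k$, the event $\mathcal E_l$ confines $(\Gamma_l-\Gamma_k)/\sqrt{l-k}$ to a set whose sections in one direction have length at most $t_l\sqrt{l/(l-k)}$. By (a),

$$\mathsf P(\mathcal E_k\cap\mathcal E_l)\le K\,\mathsf P(\mathcal E_k)\,t_l\sqrt{l/(l-k)}.$$

Since $t_l\le1/l$, the sum of these bounds over $k<l\le2k$ is at most $K\mathsf P(\mathcal E_k)$. For $l>2k$, the bound is at most $K\mathsf P(\mathcal E_k)\mathsf P(\mathcal E_l)$. Thus, with $\Lambda_r=\sum_{k\le r}\mathsf P(\mathcal E_k)\to\infty$,

$$\sum_{k,l\le r}\mathsf P(\mathcal E_k\cap\mathcal E_l)\le K(\Lambda_r+\Lambda_r^2).$$

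The Kochen–Stone lemma [7] bounds $\mathsf P(\mathcal E_k\text{ infinitely often})$ from below by the upper limit of $\Lambda_r^2$ divided by this double sum. That probability is therefore positive. The event is invariant under finite permutations of the steps, so it has probability one by the Hewitt–Savage law. □

### 5.4. Two small ball estimates

**Lemma 5.6.** *Let $\Sigma_1=I$. As $t\to0$, we have $\mathsf P(|\alpha^\top\tilde Ye-c|\le t)\to0$ uniformly in $m$, in $c\in\mathbb R$, and in nonrandom unit vectors $\alpha\in\mathbb R^m$ and $e\in\mathbb R^q$.*

*Proof.* The coordinates $\xi_i$ of $\tilde Ye$ are independent and have unit variance. By (G.4) and Chebyshev's inequality,

$$\sup_c\mathsf P(|\xi_i-c|\le\sqrt t)\le\inf_{r>0}\big(K\sqrt t\,r^{q-1}+q/r^2\big)\to0.$$

If some $|\alpha_i|\ge\sqrt t$, condition on the other coordinates and use this bound. Otherwise $\sum|\alpha_i|^3\le\sqrt t$, and the Berry–Esseen inequality gives the bound $K(t+\sqrt t)$. □

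**Theorem 5.7** (Wongkew [16]; see also [2, Theorem 1.1]). *Let $Z$ lie in the zero set of a nonzero polynomial on a Euclidean space. For every $t>0$, the points of any unit cube at which $\min\{1,\operatorname{dist}(\cdot,Z)\}\le t$ form a set of volume at most $Kt$. The constant depends only on the degree and the dimension.*

## Concluding remarks

When the design has a weak direction, the error of $v\widehat X$ has the tails of $s_m(v)$ times a Cauchy variable. Consistency then requires $s_m(v)\to0$. In the setting of Corollary 4.5(c), strong consistency requires $\sum s_m(v)<\infty$, just as it would for independent Cauchy variables. In particular, the truncation in Theorem 3.3 cannot be omitted even if only the estimable functions are of interest.

Some cases remain open. For irregular sequences $s_m(v)$ there is a gap between parts (a) and (b) of Theorem 4.3. Part (b) says nothing when $\lambda_m/\sqrt m$ tends to infinity, however slowly. Finally, condition (G.4) excludes discrete errors, for which the estimator may fail to exist with positive probability.
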